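# ADMISSIBLE ATTENUATION LEVELS FOR CONSTRAINED $H_\infty$ OPTIMAL CONTROL PROBLEMS: CLASSIFICATION, COMPLEXITY AND UNDECIDABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the set of attenuation levels $\gamma$ at which the $H_\infty$ min-max optimal control problem for a linear discrete-time system, with fixed weights and polytopic constraints, is strictly convex-concave at every stage. Active set solvers for this problem require such an admissible level. Without constraints the admissible levels form a half-line. With constraints, and for each horizon of at least two steps, we determine exactly which sets occur when the dimensions are unrestricted. Apart from $(0,\infty)$, they are the finite unions of intervals that are bounded away from zero and contain their finite right endpoints. With input and disturbance constraints alone, exactly the unbounded ones occur. For rational data, with the stagewise feasible sets supplied, testing a given level is coNP-complete and deciding whether any level is admissible is $\Sigma_2^p$-complete. The levels that are admissible for all horizons can form any effectively closed compact subset of $(0,\infty)$, for instance a Cantor set, and their existence is undecidable.

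*2020 Mathematics Subject Classification.* Primary: 93B36, 93B45; Secondary: 90C31, 68Q17.

*Key words and phrases.* $H_\infty$ control, min-max dynamic programming, state constraints, degeneracy, computational complexity, undecidability.

## 1. Introduction

In unconstrained $H_\infty$ control, the levels $\gamma$ at which the underlying dynamic game is convex-concave at every stage form a half-line [1]. For this reason $\gamma$ can be tuned by bisection. The game with polytopic constraints was analysed in [12], where its solution was shown to be piecewise affine under suitable conditions. Active set solvers based on Riccati recursion were developed in [5] for input constraints and in [6, 9] for state constraints. These solvers require every stage to be strictly convex in the control and strictly concave in the disturbance, as in Assumption 1 of Jiang, Zhang, Yuan and Teo [9]. We call a level *admissible* if this requirement is met.

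In the absence of state constraints, a sufficiently large level is admissible [12]. With state constraints, degenerate active sets may destroy the differentiability of the value function on which that result rests. It was observed in [9, Remark 3] that a matrix in the Riccati recursion may then lose its positive definiteness as $\gamma$ *increases*. This observation concerns an intermediate quantity of one solver, but it suggests a question about the requirement itself. Which sets can be the set of admissible levels, and how hard is it to find a member? We are not aware of earlier work on this question.

Hardness is known for some neighbouring problems. Verifying control invariance of a polytope given by inequalities is coNP-complete [16], and computing Lipschitz constants for multi-parametric quadratic programs is APX-hard [10]. Stability is undecidable for saturated linear systems [4] and for linear model predictive control [11]. None of these results involves the choice of $\gamma$. We borrow three ideas from this literature. Piecewise-linear recursions can simulate computing machines [4, 14]; piecewise-affine maps can be generated by parametric optimization [8]; and a box-constrained quadratic program with widely separated weights evaluates a circuit of saturating gates [7].

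We make three contributions. First, we classify the admissible sets for a fixed horizon $N\ge2$ and fixed weights (Theorem 3.4). Input saturation alone can split the admissible set into any finite number of intervals and isolated points. One state constraint can, in addition, exclude all large levels while smaller ones remain admissible.

Second, we consider the levels that are admissible for every horizon. Every effectively closed compact subset of $(0,\infty)$ arises in this way from a time-invariant system with rational data (Theorem 3.6). Consequently, the existence of such a level is undecidable, and there is a rational system for which such levels exist but none is a computable number.

Finally, we determine the complexity of the finite-horizon problem when the feasible sets have been computed off-line, as they are in [9] (Theorem 4.4). Testing a level is coNP-complete, and deciding whether an admissible level exists is $\Sigma_2^p$-complete. The lower bounds hold for $N=2$. The upper bounds allow the horizon to be part of the input, in unary, and need no constraint qualification.

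Section 2 states the problem. Section 3 describes the admissible sets, and Section 4 treats their computational complexity. A small example is worked out in Section 5, and Section 6 concludes.

## 2. Problem formulation

Consider the system
$$x^+=Ax+B^uu+B^ww,\qquad x\in\mathcal X,\quad u\in\mathcal U,\quad w\in\mathcal W,\tag{1}$$
with terminal set $\mathcal X_f\subseteq\mathcal X$ and weights $Q\succeq0$, $R\succ0$, $P\succeq0$. The four sets are convex polytopes with the origin in their interiors. We call these data a *plant*. It is convenient to use $s\triangleq\gamma^2>0$ as the *level*.

Put $z\triangleq(x,u)$, $\bar A\triangleq[A,\ B^u]$ and $\ell(z)\triangleq\frac12(\|x\|_Q^2+\|u\|_R^2)$. Indexed by the number $j$ of remaining stages, the problem of [9, 12] is
$$\mathcal Z_j\triangleq\{z\in\mathcal X\times\mathcal U:\bar Az+B^w\mathcal W\subseteq\mathcal X_j\},\qquad \mathcal X_{j+1}\triangleq\{x:\exists u,\ (x,u)\in\mathcal Z_j\},\tag{2a}$$
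$$\phi_j(z,w)\triangleq V_j(\bar Az+B^ww)-\tfrac s2\|w\|^2,\qquad G_j(z)\triangleq\ell(z)+\max_{w\in\mathcal W}\phi_j(z,w),\tag{2b}$$
$$V_{j+1}(x)\triangleq\min_u\{G_j(x,u):(x,u)\in\mathcal Z_j\},\tag{2c}$$
with $\mathcal X_0\triangleq\mathcal X_f$ and $V_0(x)\triangleq\frac12\|x\|_P^2$. The polytopes $\mathcal Z_j$ do not depend on $s$ and are assumed non-empty.

The slices of a polytope vary in a Lipschitz manner (see [12]). By induction, $V_j$ and $G_j$ are therefore convex and Lipschitz on their domains, and jointly continuous in their arguments and $s$. Since $R\succ0$, strict convexity in $u$ is automatic. Assumption 1 of [9], required at all feasible states and controls, thus reduces to the following.

**Assumption 1.** For $0\le j<N$ and every $z\in\mathcal Z_j$, the function $\phi_j(z,\cdot)$ is strictly concave on $\mathcal W$.

**Definition 2.1.** The *admissible set* $S_N$ consists of the levels $s$ at which Assumption 1 holds. We put $S_0\triangleq(0,\infty)$ and $S_\infty\triangleq\bigcap_NS_N$. A plant is *input-constrained* if $\mathcal Z_j=\mathcal X_{j+1}\times\mathcal U$ for all $j$, that is, if the state constraints never restrict the control.

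Here $P$ and $\mathcal X_f$ are fixed as $s$ varies. Remark 2 shows that our constructions are unaffected if they are recomputed at each level as in [9].

A *play* of length $j$ from $x_j\in\mathcal X_j$ is a sequence
$$z_i=(x_{i+1},u_i)\in\mathcal Z_i,\qquad w_i\in\mathcal W,\qquad x_i=\bar Az_i+B^ww_i,\qquad i=j-1,\dots,0.$$
Its cost is $\sum_i(\ell(z_i)-\frac s2\|w_i\|^2)+V_0(x_0)$, and its *energy* is $\sum_i\|w_i\|^2$. It is *optimal* if every move is optimal in (2), in which case its cost is $V_j(x_j)$.

The *defect* of a function $\varphi$ at a pair $w',w''$ is $\varphi(w')+\varphi(w'')-2\varphi(\frac12(w'+w''))$. A continuous function is strictly concave if and only if its defect is negative whenever $w'\ne w''$. We write $(\cdot)_+$ for the entrywise positive part, $\operatorname{sat}$ for the projection onto $[-1,1]$, and $\mathbf 1$ for a vector of ones.

## 3. Admissible sets

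### 3.1. Necessary conditions

The first lemma is essentially contained in [12]. We include a proof because our weights are only semi-definite.

**Lemma 3.1.** *If $s\in S_j$, then $V_j$ is piecewise quadratic. The optimal play of length $j$ is unique and is a continuous piecewise-affine function of its initial state.*

**Proof:** We use induction over the optimization steps in (2). In each step the objective is continuous, is quadratic on each of finitely many polytopes covering its domain, and is strictly concave or strictly convex in the decision variable. The optimizer is therefore unique and continuous.

It is characterized by the first-order conditions in all the polytopes that contain it. On the relative interior of a face of such a polytope, the cone of feasible directions is constant and finitely generated, so these conditions are finitely many affine inequalities. The graph of the optimizer is thus a Boolean combination of half-spaces. Being compact, it is a finite union of polytopes. Hence the optimizer is piecewise affine and the optimal value is piecewise quadratic. $\square$

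**Lemma 3.2.** *For every plant and every finite $N$, the following properties hold.*

1) *$S_N$ is a finite union of intervals and points.*
2) *If $s\notin S_N$, then $(s-\varepsilon,s]\cap S_N=\emptyset$ for some $\varepsilon>0$.*
3) *If $\inf S_N=0$, then $S_N=(0,\infty)$.*
4) *If the plant is input-constrained, then $S_N$ contains all sufficiently large levels.*

**Proof:** 1) Assumption 1 is a first-order statement about polynomial inequalities. Hence $S_N$ is semialgebraic by the Tarski–Seidenberg theorem [2].

2) Let $j$ be the smallest index at which Assumption 1 fails, and let it fail at $z\in\mathcal Z_j$. If $\phi_j(z,\cdot)$ is not concave, then it has a positive defect, and this persists at nearby levels. Otherwise it is affine on a segment $[w',w'']$ with $w'\ne w''$.

Let $E(x)$ be the energy of the optimal play of length $j$ from $x$ at level $s$. Since $s\in S_j$, Lemma 3.1 allows us to shorten the segment so that this play is affine along it. Then $w\mapsto\|w\|^2+E(\bar Az+B^ww)$ is strictly convex on the segment.

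We claim that, as $s'\uparrow s$,
$$V_j(x;s')=V_j(x;s)+\tfrac12(s-s')\bigl(E(x)+o(1)\bigr).\tag{3}$$
Let the control move optimally for $s$ and the disturbance optimally for $s'$. The resulting play costs at most $V_j(x;s)$ at level $s$ and at least $V_j(x;s')$ at level $s'$. Thus $V_j(x;s')-V_j(x;s)$ is at most $\frac12(s-s')$ times its energy. Exchanging the roles of the two levels gives a lower bound of the same form. By continuity, every limit of these plays is optimal at level $s$, and uniqueness yields (3).

By (3), the defect of $\phi_j(z,\cdot)$ at $w',w''$ is positive for all $s'<s$ sufficiently close to $s$.

3) We show by induction that $V_j$ depends on $s$ only through an additive constant. Suppose this holds for some $j<N$. The function $V_j(\bar Az+B^ww)$ is convex, and it is piecewise quadratic by Lemma 3.1. Letting $s\to0$ in $S_N$ shows that it is also concave in $w$, so it has the form $a(z)+b(z)^Tw$.

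On each piece of full dimension in $\mathcal Z_j\times\mathcal W$, its Hessian is positive semi-definite with a zero $ww$ block. The mixed block then vanishes too, so the continuous function $b$ is constant. It follows that $\phi_j(z,\cdot)$ is strictly concave at every level, and that its maximum depends on $s$ only through a constant.

4) This is the argument of [12] in a different form. Suppose that $V_j-\frac L2\|x\|^2$ is concave for all large $s$, with $L$ independent of $s$. If also $s>2L\|B^w\|^2$, the parallelogram law shows that $\phi_j(z,w)-L\|\bar Az\|^2$ is jointly concave and strictly concave in $w$. Maximizing over $\mathcal W$ and then minimizing over the fixed set $\mathcal U$ gives the same property for $V_{j+1}$, with constant $\|Q\|+2L\|A\|^2$. $\square$

### 3.2. Realization for a fixed horizon

Multiplying $Q$, $R$ and $P$ by a positive number multiplies $S_N$ by that number. The admissible set of a direct product of plants is the intersection of the admissible sets of the factors.

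Our plants have $R=I$ and use the following auxiliary states. Below, $l(x,u)$ is a linear form that involves none of the states called $y$.

1) *Cost term.* Let $y^+=l(x,u)+dw$, where $0\le d\le1$ and $w$ is a new disturbance. Impose $|w|\le L$ and $|y|\le2L$, where $L>\max|l|$, and give $y$ unit weight in $Q$ and $P$. For $s>2$, the maximizer $w=dl/(s-d^2)$ is feasible. The effect is to add $\frac12\sigma_d(s)\,l(x,u)^2$ to the stage cost, where
$$\sigma_d(s)\triangleq\frac{s}{s-d^2}.$$
2) *Mixed constraint.* A state $y^+=l(x,u)$ with zero weight, upper bound $b>0$ and a non-binding lower bound imposes $l(x,u)\le b$.
3) *Floor.* A state $y^+=w$ with $|w|,|y|\le1$ and weight $2$ excludes exactly the levels $s\le2$.
4) *Probe.* This is a state $p^+=w_0$ with $|w_0|,|p|\le\eta$ and zero weight.

Each plant constructed below has one floor and one probe. The states $y$ influence no other state, so $V_j$ is the sum of their weighted squares and a function of the remaining states. Hence a level $s>2$ is admissible if and only if the functions $\phi_j$ are strictly concave in $w_0$.

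**Lemma 3.3.** *Let $0<\eta\le\frac14$, let $l_i$ be finitely many linear forms, and let $d_i\in[0,1]$. With $e_1$ the first unit vector, define*
$$F_s(\theta,p)\triangleq\min_{\|u\|_\infty\le1}\ \tfrac12\|u\|^2+\tfrac12\sum_i\sigma_{d_i}(s)\,l_i(\theta,u-pe_1)^2.\tag{4}$$
*There is an input-constrained plant with nilpotent $A$ such that, for every $N\ge2$,*
$$S_N=\{s>2:\ F_s(\theta,p)-\tfrac s2p^2\text{ is strictly concave in }p\in[-\eta,\eta]\text{ whenever }\|\theta\|_\infty\le1\}.$$
*If $u_1-p\le1$ is added to the constraints in (4), the same formula holds for a plant with one mixed constraint.*

**Proof:** Take states $\theta$ and $\theta'$ in the unit cube, with zero weights and dynamics $\theta^+=\theta'$, $(\theta')^+=0$. Add the floor, the probe, the cost terms in (4) and, if required, the mixed constraint. Put $\mathcal X_f=\mathcal X$.

Then $\mathcal X_j=\mathcal X$ for all $j$, and $V_0$ does not depend on $p$. For $j\ge1$ and $s>2$, the function $V_j$ is the sum of $F_s(\theta,p)$, the terms in $y$, and a function of $\theta'$. As $z$ ranges over $\mathcal Z_j$, the successor $\theta^+$ ranges over the whole cube. This gives the formula. $\square$

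**Theorem 3.4.** *Let $N\ge2$. A set $S$ is the admissible set $S_N$ of some plant if and only if either $S=(0,\infty)$, or $S$ is a finite, possibly empty, union of intervals of the forms*
$$[a,b],\qquad(a,b],\qquad[a,\infty),\qquad(a,\infty),\qquad\text{with }0<a\le b.$$
*It is the admissible set of an input-constrained plant if and only if it is, in addition, unbounded. In both cases the plant can be chosen with nilpotent $A$ and with the same admissible set for all horizons $N\ge2$.*

**Proof:** Necessity is Lemma 3.2. The set $(0,\infty)$ is obtained with $A=0$ and $B^w=0$.

For any other $S$, rescale so that $S\subseteq(2,\infty)$. Then $(2,\infty)\setminus S$ is a finite union of gaps of the forms $(a,b)$, $(a,b]$ and $(a,\infty)$. The last form occurs only if $S$ is bounded. By taking products, it suffices to remove one gap from $(2,\infty)$.

Apply Lemma 3.3 with scalar $u$ and $\theta$, with $\eta=\frac14$, and with
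$$l_i=\omega(u-p-c_i\theta),\qquad(d_1,d_2,d_3)=(0,\tfrac12,1).$$
Put $H(s)\triangleq\omega^2\sum_i\sigma_{d_i}(s)$ and $\Theta(s)\triangleq\omega^2\sum_ic_i\sigma_{d_i}(s)$. The function $H$ is decreasing, and $3\omega^2<H<5\omega^2$ for $s>2$. Completing the square gives
$$F_s=F_s^0+\frac{1+H}2\operatorname{dist}(u^0,I)^2,\qquad u^0=\frac{Hp+\Theta\theta}{1+H}.\tag{5}$$
Here $I$ is the interval of feasible controls, and $F_s^0$ is a quadratic form with $\partial_p^2F_s^0=H/(1+H)<1$.

The three functions $\sigma_{d_i}$ span the quotients $q(s)/((s-1)(s-\frac14))$ with $\deg q\le2$. Given such a $q$ and $\beta\in\{0,\frac14\}$, we can therefore choose the $c_i$ so that
$$\Theta+\beta H=1+H+\frac{\varepsilon q(s)}{(s-1)(s-\frac14)}.\tag{6}$$
We take $\varepsilon>0$ so small that $\Theta>0$ for all $s>2$.

*Bounded gaps.* Let $I=[-1,1]$ and $\beta=\frac14$. By (5), $F_s$ is continuously differentiable. Its second derivative in $p$ is $H$ where $|u^0|>1$, and is less than $1$ where $|u^0|<1$. By (6), $|u^0|>1$ occurs for some $(\theta,p)$ exactly when $q(s)>0$. The inadmissible levels in $(2,\infty)$ are thus those with
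$$q(s)>0\quad\text{and}\quad H(s)\ge s.$$
To remove $(a,b)$, take $q=(s-a)(b-s)$ and an integer $\omega$ with $\omega^2\ge b$. To remove $(a,b]$, take $q=s-a$ and choose $\omega$ so that $H(b)=b$.

*The unbounded gap.* Add the constraint $u-p\le1$, and take $\beta=0$, $q=s-a$ and $\omega=\frac12$. Then
$$\operatorname{dist}(u^0,I)=\max\{0,\ -1-u^0,\ u^0-1,\ u^0-1-p\}.$$
The corresponding second derivatives of $F_s$ in $p$ are $H/(1+H)$, $H$, $H$ and $1$, all of which are less than $2$. The derivative $\partial_pF_s$ is continuous unless the last two entries coincide at a positive value, and in that case it jumps upwards. Such a jump is incompatible with concavity of $F_s-\frac s2p^2$. It occurs for some $\theta$ exactly when $u^0>1$ at $p=0$, $\theta=1$. By (6), this means $s>a$. $\square$

The constructions for the gaps $(a,b)$ and $(a,\infty)$ have rational data of polynomial size when the endpoints are rational.

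### 3.3. Levels admissible for every horizon

A set $C\subseteq\mathbb R$ is *effectively closed* if some program lists open intervals with rational endpoints whose union is $\mathbb R\setminus C$. We need the following variant of the standard simulations in [4, 14].

**Lemma 3.5.** *Let $O\subseteq(0,1)$ be the union of a computable list of open intervals with rational endpoints. One can compute a rational square matrix $\Omega$, with $\sum_{i,k}|\Omega_{ik}|\le\frac18$, having the following property. For $g\in(0,1)$, the orbit*
$$\zeta(t+1)=(\Omega\zeta(t))_+,\qquad\zeta(0)=\zeta^g\triangleq(2,1+g,0,\dots,0),$$
*has $\zeta_4(t)=0$ for all $t$, and has $\zeta_3(t)>0$ for some $t$ if and only if $g\in O$.*

**Proof:** We may assume that the endpoints are dyadic numbers in $[0,1)$. Counter machines are universal [13], so one of them lists the binary digits of these endpoints. Add two real registers $a,b\in[0,1]$ in which the endpoints are assembled by the operations $r\leftarrow0$, $r\leftarrow r/2$ and $r\leftarrow(r+1)/2$. Whenever an interval is complete, an output register, initially zero, is set to
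$$(\min\{g-a,b-g\})_+=\bigl((g-a)_+-(2g-a-b)_+\bigr)_+.$$

Store a counter value $k$ as $r=2^{-k}$. Increments and decrements are then linear, and $(2r-1)_+$ is the zero test. Store the current instruction as a unit vector. Branching and selection use the identity $qy=(y+2q-2)_+$, valid for $q\in\{0,1\}$ and $y\in[0,2]$. With $1$ and $g$ carried as coordinates, one machine step is a composition of finitely many maps $\zeta\mapsto(\Omega_i\zeta)_+$.

Give each of these maps its own block of coordinates and connect the blocks in a cycle. Coordinates 1 and 2 initialize the first block, coordinate 3 copies the output register, and rows 1, 2 and 4 are zero. At most one block is non-zero at any time, so the orbit simulates the machine. Finally, multiplying $\Omega$ by a small positive rational number changes no sign along the orbit. $\square$

**Theorem 3.6.** *For every effectively closed compact set $C\subset(0,\infty)$, there is a plant with rational data such that $S_\infty=C$ and every $S_N$, $N\ge2$, is compact. The plant can be computed from a program for $C$ and positive rational lower and upper bounds on $C$.*

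**Proof:** Rescale so that $C\subseteq[3,\bar s]$ with $\bar s$ rational. We shall take a product with a plant whose admissible set is $[3,\bar s]$, so only these levels matter. Put $\kappa\triangleq1/(s-1)$, so that $\sigma_1(s)=1+\kappa$. Let $\Omega$ be the $n\times n$ matrix of Lemma 3.5 for
$$O=\{g\in(0,1):1+1/g\notin C\}.$$
Then $s\in C$ if and only if $\kappa\notin O$.

The plant will run this simulation for as long as an unstable mode $c$ stays away from the origin. A tracking state $\pi$ reports the outcome to the first control, and the probe examines that control.

*The relaxed plant.* The states are $c\in[-1,1]$, $\xi\in[-1,1]^n$ and $\pi\in[-2,2]$. The control $u$ consists of $v\in[-1,1]$, $r\in[-1,1]^n$, $a\in[-3,3]$ and $m_\pm\in[-1,1]$. The dynamics are
$$c^+=2c+v,\qquad\xi^+=r,\qquad\pi^+=\tfrac12\pi+a.$$
Write $\zeta\triangleq\xi+\mathbf 1\ge0$, $g\triangleq\xi_2$ and $h\triangleq\xi_3-\xi_4$. Impose the mixed constraint $\zeta^+\ge\Omega\zeta$, which is strict at the origin, and the terminal constraint $|c|\le\frac14$. Let twice the stage cost be
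$$\begin{aligned}&\|u\|^2+\|r+32c\mathbf 1\|^2+\tfrac78(\pi-h)^2\\&\quad+(m_+-c+g)^2+\sigma_1(s)(m_+-2c)^2+(m_--3c-g)^2+\sigma_1(s)m_-^2.\end{aligned}\tag{7}$$
The third term is placed directly in $Q$. The others, apart from $\|u\|^2$, are cost terms as in Section 3.2. Add a floor and a probe with $\eta=1$; the probe is not yet connected to anything.

After the auxiliary disturbances are eliminated, this is a deterministic convex problem. The set $\mathcal X_j$ is the part of $\mathcal X$ on which $|c|\le1-\frac34\,2^{-j}$.

Consider an optimal trajectory of length $j\ge1$, indexed by forward time $t$. Let $\tau\le j$ be the first time at which $c(\tau)<\frac12$. Since $1-c^+\le2(1-c)$,
$$2^{-\tau}<2(1-c(0)).\tag{8}$$

*Step 1: $\zeta(t+1)=(\Omega\zeta(t))_+$ for $t<\tau$.* The constraints give the inequality "$\ge$". If it is strict in some entry, lower that entry by a small $\varepsilon>0$. Restore feasibility at later times by setting
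$$\zeta'(k+1)=\max\{\zeta(k+1),\Omega\zeta'(k)\},\qquad k>t.$$
These vectors remain in $[0,2]^n$, and the later changes have total $1$-norm at most $\varepsilon/7$.

By (7), the derivative of the total cost with respect to an entry of $r(k)=\xi(k+1)$ differs from $32c(k)$ by at most $8$. The first change therefore saves at least $8\varepsilon$, and the later ones cost at most $40\varepsilon/7$. This contradicts optimality.

*Step 2: the tracking state.* Fix $\pi(0)$, $\pi(j)$ and all variables other than $\pi$ and $a$. Without bounds, the minimizing sequence satisfies
$$17\pi(t)=4\pi(t-1)+4\pi(t+1)+7h(t),\qquad0<t<j.\tag{9}$$
Since $|h|\le2$, evaluating (9) where $|\pi(t)|$ is largest shows that $|\pi|\le2$ throughout, and hence $|a|\le3$. So the optimal trajectory satisfies (9).

Put $\lambda\triangleq a+\pi/4=\pi^+-\pi/4$. Then $|\lambda|\le\frac52$ along the trajectory, and (9) reads $16\lambda(t-1)=4\lambda(t)+7h(t)$. Therefore
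$$\Bigl|\lambda(0)-\tfrac74\sum_{0<t<\tau}4^{-t}h(t)\Bigr|\le10\cdot4^{-\tau}.\tag{10}$$

*Step 3: comparison of $g$ with the level.* The controls $m_\pm$ do not affect $c$, $\xi$ or $\pi$. Minimizing (7) gives
$$m_\pm=\operatorname{sat}\Bigl(c\pm\frac{\kappa c-g}{3+\kappa}\Bigr),\tag{11}$$
so $|g-\kappa|\le4(2-m_+-m_-)+(1-c)$. Define two affine functions of $(x,u)$, independent of $s$, by
$$\Delta\triangleq2(1-c)+(2-\zeta_1)+\sum_{i\ge3}\zeta_i+4(2-m_+-m_-),\qquad e\triangleq\lambda-20\Delta.$$
At an optimal control, $\Delta\ge(1-c)+\|\zeta-\zeta^\kappa\|_1$.

*Step 4: $s\in C$ if and only if $e\le0$ at the first optimal control, for every $j\ge1$ and every initial state in $\mathcal X_j$.* Suppose that $s\in C$. Then $h$ vanishes along the orbit of $\zeta^\kappa$. The map $\zeta\mapsto(\Omega\zeta)_+$ is non-expansive in the $1$-norm, so Step 1 gives $|h(t)|\le\|\zeta(0)-\zeta^\kappa\|_1$ for $t<\tau$. By (8) and (10),
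$$\lambda(0)\le\tfrac7{12}\|\zeta(0)-\zeta^\kappa\|_1+20(1-c(0))\le20\Delta(0).$$

Suppose that $s\notin C$. Then $h$ is non-negative along the orbit of $\zeta^\kappa$ and is positive at some time $t\ge1$. Start from $\zeta(0)=\zeta^\kappa$ and $\pi(0)=0$, and let $c(0)\uparrow1$, with $j$ large enough for feasibility. Then $\tau\to\infty$ by (8), and $\Delta(0)\to0$ by (11). By (10), $\lambda(0)$ has a positive limit. So $e>0$ for $c(0)$ close to $1$.

*Step 5: connecting the probe.* Choose an integer $K>\max_{\mathcal X\times\mathcal U}|e|$ with $K^2>\bar s\|\nabla_ue\|^2$, and add the mixed constraint
$$e\le K(1+p).\tag{12}$$
It is strict at the origin. It leaves the feasible values of $(c,\xi,\pi,p)$ unchanged, because $m_\pm=-1$ makes $e$ negative.

If the relaxed optimal controls satisfy $e\le0$ on $\mathcal X_1,\dots,\mathcal X_{N-1}$, then (12) leaves $V_0,\dots,V_{N-1}$ unchanged. These functions are independent of $p$, and so $s\in S_N$.

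Otherwise, take the smallest $j<N$ for which some state in $\mathcal X_j$ gives a value $e^*>0$. Then $V_{j-1}$ is unchanged. Vary the coordinate $p$ of that state, and put $p_0\triangleq e^*/K-1\in(-1,0)$. For $p\ge p_0$, the function $V_j$ keeps its relaxed value. For $p<p_0$, every feasible control is at distance at least $K(p_0-p)/\|\nabla_ue\|$ from the relaxed optimum. Since $R=I$, strong convexity shows that $V_j$ exceeds its relaxed value by more than $\frac s2(p-p_0)^2$.

Thus $V_j-\frac s2(p-p_0)^2$ has right derivative zero at $p_0$ and takes larger values to the left of $p_0$. It is not concave. The values $(c,\xi,\pi)$ in question are reached from $(c/2,-\mathbf 1,0)$ by the feasible control $v=0$, $r=\xi$, $a=\pi$, $m_\pm=-1$. Hence $s\notin S_N$.

Together with Step 4, this gives $S_\infty=C$. Each $S_N$, $N\ge2$, is closed in $[3,\bar s]$ because the relaxed optimal controls depend continuously on $s$. $\square$

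**Corollary 3.7.** *For plants with rational data, the following properties hold.*

1) *$S_\infty$ can be a Cantor set. It can also be non-empty and contain no computable number.*
2) *It is undecidable whether a given rational level belongs to $S_\infty$, whether $S_\infty\neq\emptyset$, and whether $S_N\ne\emptyset$ for all $N$.*

**Proof:** The middle-third Cantor set in $[3,4]$ is effectively closed. So is its subset of points whose digit sequences separate two given recursively inseparable, recursively enumerable sets. This subset is non-empty and has no computable point.

For 2), given a Turing machine, let $C=\{3\}$ if it runs forever and $C=\emptyset$ otherwise. A program for $C$ can be computed from the machine. The last two questions coincide for the resulting plants, since the sets $S_N$ are nested and compact. $\square$

**Remark 1.** Theorem 3.6 has a converse up to countably many points. For a rational plant, $S_N$ can be computed by quantifier elimination. Hence $\bigcap_N\overline{S_N}$ is effectively closed. It differs from $S_\infty$ only by endpoints of the sets $S_N$.

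**Remark 2.** For closed-loop stability, Assumptions 2 and 3 of [9] take $P$ from the unconstrained infinite-horizon game at the chosen level. They take $\mathcal X_f$ to be a robustly invariant set on which the unconstrained laws are feasible. Our realizations remain valid with these choices, for the following reasons.

For Lemma 3.3, let $F_s^0$ be the minimum in (4) without constraints. Comparison with $u=pe_1$ gives $F_s^0(0,p)\le\frac12p^2$, so the minimizer at $\theta=0$ has norm at most $\frac14$. The unconstrained game is thus strictly concave exactly for $s>2$. Its value adds to $V_0$ only $F_s^0(\theta,p)$ and a quadratic form in $\theta'$. A valid terminal set is obtained by restricting $(\theta,\theta')$ to a small cube. These coordinates are uncontrolled, so the form of $V_j$ and the sets $\mathcal Z_j$ for $j\ge1$ are unchanged.

For Theorem 3.6, the unconstrained laws for $v$, $r$ and $a$ depend only on $(c,\pi)$. A valid terminal set is obtained by restricting $(c,\pi)$ to a small invariant polygon. The new terminal cost depends on $\xi$ only through (7), minimized over $m_\pm$ without bounds, so the derivative estimate of Step 1 still holds. Step 2 keeps $\pi(j)$ fixed and is unaffected, as are the remaining steps.

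Finally, in all our constructions each mode is directly actuated or nilpotent, and an undisturbed trajectory $(x,u)\mu^t$ with $\mu\ne0$ and $Qx=0$ must vanish. This gives the stabilizability, detectability and zero conditions of [9].

## 4. Computational complexity

In this section the input consists of a rational plant, the horizon $N$ in unary, and inequality descriptions of $\mathcal Z_0,\dots,\mathcal Z_{N-1}$, which are assumed correct. The cost of computing the feasible sets therefore plays no part.

We first give an optimality test that is valid under arbitrary degeneracy. Let $\mathcal T$ and $\mathcal N$ denote tangent and normal cones. For a play of length $j$, define $\Lambda_0(\xi)\triangleq(Px_0)^T\xi$ and
$$\Lambda_{i+1}(\xi)\triangleq\inf_\nu\{\nabla\ell(z_i)^Td+\Lambda_i(\bar Ad):\ d=(\xi,\nu)\in\mathcal T_{\mathcal Z_i}(z_i)\}.\tag{13}$$
Each $\Lambda_i(\xi)$ is the value of a linear program of polynomial size. For each $i$, choose a basis $\mathcal B_i$ of the disturbance space contained in $\mathcal T_{\mathcal W}(w_i)$.

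**Lemma 4.1.** *Let $s\in S_j$. A play of length $j$ is optimal if and only if, for every $i<j$,*

1) *there is $g_i\in sw_i+\mathcal N_{\mathcal W}(w_i)$ with $g_i^Tv=\Lambda_i(B^wv)$ for all $v\in\mathcal B_i$; and*
2) *$\Lambda_{i+1}(0)=0$.*

**Proof:** Suppose inductively that the play from $x_i$ onwards is optimal, and that $\Lambda_i$ equals the directional derivative $V_i'(x_i;\cdot)$ on $\mathcal T_{\mathcal X_i}(x_i)$.

The function $w\mapsto V_i(\bar Az_i+B^ww)$ is convex, and it becomes concave after a quadratic is subtracted. Its directional derivative at $w_i$ is thus both convex and concave, and hence linear, on $\mathcal T_{\mathcal W}(w_i)$. This derivative is determined by its values on $\mathcal B_i$. So 1) is the first-order condition for $w_i$, and by concavity it is equivalent to the optimality of $w_i$.

Assume that 1) holds. Danskin's theorem [3, Proposition B.25] states that, for a jointly continuous family of finite convex functions indexed by a compact set, the directional derivative of the maximum is the largest directional derivative among the maximizing members. It applies because the Lipschitz convex function $V_i$ has a finite convex extension to the whole space. As $w_i$ is the only maximizer,
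$$G_i'(z_i;d)=\nabla\ell(z_i)^Td+\Lambda_i(\bar Ad),\qquad d\in\mathcal T_{\mathcal Z_i}(z_i).$$
Hence 2) is equivalent to the optimality of $u_i$. If it holds, write the directional derivatives as infima of difference quotients and interchange the infima. This gives $V_{i+1}'(x_{i+1};\cdot)=\Lambda_{i+1}$ and completes the induction. $\square$

**Lemma 4.2.** *There is a notion of witness, of length polynomial in the input, with the following properties.*

1) *A real level $s>0$ lies outside $S_N$ if and only if some witness is valid at $s$.*
2) *The validity of a witness is determined by the signs of integer polynomials in $s$, which can be computed from the witness and the input in polynomial time.*

**Proof:** A *pattern* for a play lists its active constraints, the bases $\mathcal B_i$, and an optimal point of each linear program in Lemma 4.1. The feasible regions of these programs depend only on the active constraints and the bases. A play that passes the test therefore has a rational pattern of polynomial size.

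The objective vectors of the programs are linear in the play. By linear programming duality, the statement that a play passes the test with a given pattern is a system of linear equations and of weak and strict linear inequalities. Its unknowns are the play and auxiliary multipliers, and its coefficients are affine in $s$.

Choose $j<N$, a coordinate $k$ and three patterns. Let $y$ collect the following unknowns:

- a point $z\in\mathcal Z_j$ and points $w',w''\in\mathcal W$ with $w_k'>w_k''$;
- three plays of length $j$, with their multipliers, starting at $\bar Az+B^ww$ for $w=w'$, $w''$ and $\frac12(w'+w'')$.

Require the plays to pass the test with the chosen patterns, and call the resulting linear system $\mathcal L(s)$. Let $q_s(y)$ be the defect of $\phi_j(z,\cdot)$ at $w',w''$, with the costs of the three plays in place of $V_j$. It is quadratic in $y$ and affine in $s$.

If $y$ solves $\mathcal L(s)$ and $q_s(y)\ge0$, then $s\notin S_N$. Otherwise the three plays would be optimal by Lemma 4.1, and the defect would contradict strict concavity.

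Conversely, let $s\notin S_N$, and let $j$ be the smallest failing index. The defect has a non-negative maximum over the compact set of triples $(z,w',w'')$, and some maximizer has $w'\ne w''$. With the optimal plays and their patterns, this maximizer yields a solution $y^*$ of a system $\mathcal L(s)$.

Turn each inequality that is tight at $y^*$ into an equation, and make all the others strict. Write the equations as $M(s)y=b$. Since $s\in S_j$, every solution consists of optimal plays. Thus $y^*$ maximizes $q_s$ on a relatively open subset of $\{y:M(s)y=b\}$, and it satisfies
$$\nabla q_s(y)=M(s)^T\mu\tag{14}$$
for some $\mu$. Append (14) to the system. For any solution $(y,\mu)$ of the enlarged system,
$$q_s(y)-q_s(y^*)=\tfrac12\bigl(\nabla q_s(y)+\nabla q_s(y^*)\bigr)^T(y-y^*)=0.$$

The enlarged system is linear, with coefficients affine in $s$. Maximize a common slack, at most $1$, in its strict inequalities, and take a basic optimal solution. By Cramer's rule, its entries are the values at $s$ of rational functions with a common denominator, polynomial degree and polynomial bit size.

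A witness consists of $j$, $k$, the three patterns and this vector $y(\cdot)$ of rational functions. It is valid at $s$ if $y(s)$ is defined, solves $\mathcal L(s)$, and satisfies $q_s(y(s))\ge0$. Clearing the denominator gives 2). $\square$

For the lower bounds, let $\psi$ be a 3-CNF formula in variables $g_i\in\{\pm1\}$. An assignment $\alpha$ of its first $n$ variables is called *refuting* if no completion of $\alpha$ satisfies $\psi$. Deciding whether a given $\alpha$ is refuting is coNP-complete. Deciding whether a refuting $\alpha$ exists is $\Sigma_2^p$-complete [15].

**Lemma 4.3.** *From $\psi$ one can construct, in polynomial time, an input-constrained plant with nilpotent $A$ and the following properties for every $N\ge2$.*

1) *If no assignment is refuting, then $S_N\cap[3,4]=\emptyset$.*
2) *Each $\alpha$ has a rational level $s_\alpha\in[3,4]$, computable in polynomial time and strictly monotone in $\sum_i2^{i-1}\alpha_i$, such that $s_\alpha\in S_N$ if and only if $\alpha$ is refuting.*

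**Proof:** The function $\rho(s)\triangleq s/(2s-1)$ maps $[3,4]$ bijectively onto $[\frac47,\frac35]$. Let $\chi$ be an affine bijection from the latter interval onto $[-2^n,2^n]$. Put $\nu(g)\triangleq\sum_{i\le n}2^{i-1}g_i$. On sign vectors, $\nu$ takes all the odd integer values between $-2^n$ and $2^n$. Define $s_\alpha$ by $\chi(\rho(s_\alpha))=\nu(\alpha)$.

Let $\psi$ have $n_c$ clauses, and let $\lambda_k(g)$ be the sum of the three literals in clause $k$. For $\|g\|_\infty\le1$, put
$$f(\rho,g)\triangleq(|\chi(\rho)-\nu(g)|-1)_++\sum_k(-1-\lambda_k(g))_++(2^n+3n_c)\sum_i(1-|g_i|).$$
Rounding $g$ to a nearest sign vector does not increase $f$. It follows that $\min_gf(\rho(s_\alpha),g)$ is at least $1$ if $\alpha$ is refuting, and is $0$ otherwise. If no assignment is refuting, then $\min_gf(\rho(s),g)=0$ for all $s\in[3,4]$. It suffices to construct a plant for which $s\in[3,4]$ is admissible when this minimum is at least $1$, and inadmissible when it is $0$.

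Write
$$f(\rho,g)=\sum_{i=1}^mb_i\,\bigl(a_i(1,\rho,g)\bigr)_+,$$
where each $a_i$ is a linear form whose coefficient vector has $1$-norm at most $1$. Put $b\triangleq1+\sum_i|b_i|$, $\mu\triangleq1/(400b^2)$ and $\eta\triangleq\mu/8$. Choose an integer $K$ of polynomial size with $K^2\ge96b(m+1)$.

Apply Lemma 3.3 with $\theta=(\theta_0,g)$ and $u=(u_1,r,v_1,\dots,v_m)$. Define
$$\tilde f\triangleq\sum_ib_i(v_i+\theta_0),\qquad e\triangleq\theta_0+\mu(\tfrac12\theta_0-\tilde f),$$
and let twice the objective in (4) be
$$\|u\|^2+16\bigl(u_1-p-\tfrac{17}{16}e\bigr)^2+K^2\sum_i\bigl(v_i+\theta_0-a_i(\theta_0,r,g)\bigr)^2+K^4\bigl(r^2+\sigma_1(s)(r-\theta_0)^2\bigr).$$
The optimality conditions for the individual coordinates give
$$u_1=\operatorname{sat}\bigl(e+\tfrac{16}{17}p\bigr),\qquad r=\operatorname{sat}\bigl(\rho(s)\theta_0+\varepsilon_0\bigr),\qquad v_i=\operatorname{sat}\bigl(a_i(\theta_0,r,g)-\theta_0+\varepsilon_i\bigr),$$
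where $|\varepsilon_0|\le(3m+1)K^{-2}$ and $|\varepsilon_i|\le2K^{-2}$ for $i\ge1$. These errors change $\tilde f$ by at most $\frac1{32}$.

Without the errors, $v_i+\theta_0$ is a $3$-Lipschitz function of $\theta_0$, and at $\theta_0=1$ it equals $(a_i(1,\rho(s),g))_+$. Since $12b^2\mu\le\frac1{32}$, the optimal solution satisfies
$$|\tilde f-f(\rho(s),g)|\le\tfrac1{16}\qquad\text{whenever }\theta_0\ge1-4b\mu.\tag{15}$$

Suppose that $\min_gf\ge1$. We claim that $|e|+\eta<1$ for all $(\theta,p)$.

- If $|\theta_0|\le1-4b\mu$, this follows from $|\tilde f|\le2b$.
- If $\theta_0\ge1-4b\mu$, then (15) gives $0<e\le1-\frac7{16}\mu$.
- The remaining case follows because the optimal $u$ is an odd function of $(\theta,p)$.

So the bound on $u_1$ is never active, and by convexity it may be dropped. After the substitution $u_1=p+u_1'$, the function $F_s-\frac12p^2$ is an infimum of affine functions of $p$ and is concave. Therefore $s\in S_N$.

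Suppose instead that $f(\rho(s),g)=0$, and take $\theta_0=1$. By (15), $|e-1-\frac\mu2|\le\frac\mu{16}$ for all $|p|\le\eta$. Hence $u_1=1$, and the envelope theorem gives $\partial_pF_s=16p+17e-16$. Between $p=-\eta$ and $p=\eta$, this derivative increases by at least $32\eta-\frac{17}8\mu=15\eta$. This exceeds $2\eta s$, so $s\notin S_N$. $\square$

**Theorem 4.4.** *For the input described at the beginning of this section, the following properties hold.*

1) *Deciding whether a given rational level belongs to $S_N$ is coNP-complete.*
2) *Deciding whether $S_N\ne\emptyset$ is $\Sigma_2^p$-complete.*
3) *For input-constrained plants and a rational $\bar s>4$ given in binary, deciding whether $S_N\cap(0,\bar s)\neq\emptyset$ is $\Sigma_2^p$-complete. For any such $\bar s$, it is $\Sigma_2^p$-hard even to distinguish $\inf S_N\le4$ from $\inf S_N\ge\bar s$.*

*All the lower bounds hold with $N=2$ and nilpotent $A$.*

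**Proof:** Lemma 4.2 places 1) in coNP.

Consider all the non-zero integer polynomials within the degree and size bounds of that lemma. Membership in $S_N$ is constant on each of the open intervals into which their roots divide $(0,\infty)$. By the standard bounds on the size and separation of roots [2], a non-empty $S_N$ therefore contains a real algebraic number with a description of polynomial size, namely a polynomial and an isolating interval. The same holds for $S_N\cap(0,\bar s)$. The sign of an integer polynomial at such a number can be computed in polynomial time [2]. So 2) and 3) ask whether there exists a short description of a level at which all witnesses are invalid. This places them in $\Sigma_2^p$.

Hardness in 1) follows from part 2) of Lemma 4.3. For 2), take the product of the plant in that lemma with a plant whose admissible set is $[3,4]$. For 3), use instead an input-constrained plant with admissible set $[3,4]\cup[\bar s,\infty)$. The proof of Theorem 3.4 provides both with rational data of polynomial size. In each case $\mathcal Z_j$ is a box intersected with at most one half-space, so it can be supplied explicitly. $\square$

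**Remark 3.** Take $\psi=g_1\vee g_1\vee g_1$ in Lemma 4.3. The $2^n$ levels $s_\alpha$ are then alternately admissible and inadmissible. Thus an input-constrained plant of dimension $O(n)$, with data of polynomial size, can have an admissible set $S_2$ with at least $2^{n-1}$ components.

## 5. Numerical example

The following plant can be analysed exactly by hand. It has one control, the state $x=(\theta',\theta,p,y_1,\dots,y_4)$, and the dynamics
$$(\theta')^+=0,\qquad\theta^+=\theta',\qquad p^+=w_0,$$
$$y_1^+=u-p-\tfrac{25}8\theta,\qquad y_2^+=u-p+w_1,\qquad y_3^+=u-p,\qquad y_4^+=w_2.$$
The weights are $Q=P=\operatorname{diag}(0,0,0,1,1,0,2)$ and $R=1$. The inputs satisfy $|u|\le1$, $|w_0|\le\frac14$, $|w_1|\le2$ and $|w_2|\le1$. The set $\mathcal X=\mathcal X_f$ is given by $|\theta'|,|\theta|\le1$, $|p|\le\frac14$, $|y_i|\le5$ and $y_3\le1$.

For $s>2$, formula (5) holds with $H=2+1/(s-1)$ and $\Theta=\frac{25}8$. Two mechanisms exclude levels.

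First, the input saturates for some $(\theta,p)$ exactly when $\Theta+H/4>1+H$, that is, when $s>\frac{11}5$. Saturation violates Assumption 1 as long as $H\ge s$, that is, for $s\le\frac12(3+\sqrt5)$.

Second, for $s>9$ the constraints $u\le1$ and $y_3^+\le1$ are both active at $\theta=1$, $p=0$. This is a degenerate active set of the kind studied in [6, 9]. The two multipliers range over the segment
$$\mu_1+\mu_2=\frac18-\frac1{s-1},\qquad\mu_1,\mu_2\ge0,$$
and $\partial_pF_s$ jumps upwards by $\frac18-\frac1{s-1}$ at $p=0$.

Consequently, for every $N\ge2$,
$$S_N=\Bigl(2,\frac{11}5\Bigr]\cup\Bigl(\frac{3+\sqrt5}2,\,9\Bigr].$$
To three decimals, the admissible values of $\gamma$ are $(1.414,1.483]\cup(1.618,3]$. Assumption 1 holds at $\gamma=3$ and fails at every larger value. A bisection in $s$ started from $[1,4]$ rejects its first trial point $2.5$ and misses the lower component entirely. If the constraint $y_3\le1$ is removed, the upper component becomes a half-line and the gap remains.

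## 6. Conclusion

We have classified the sets of attenuation levels at which the constrained $H_\infty$ problem with fixed weights and a fixed horizon $N\ge2$ is strictly convex-concave. Changing the level changes which constraints become active, and so admissibility is not monotone in $\gamma$. Even with the feasible sets supplied, verifying a level is coNP-complete and deciding whether one exists is $\Sigma_2^p$-complete. Over all horizons both questions are undecidable. These results concern the hypothesis under which active set solvers operate, and an inadmissible level may still be an achievable $l_2$ gain. Our constructions use growing dimensions and a semi-definite state weight. We have not determined which admissible sets occur in a prescribed small dimension.
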